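# On the Amount of Centric Shrinking That Makes $k$-Means Tractable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kłopotek and Kłopotek showed that an optimal $k$-means partition remains optimal when its clusters are shrunk towards their centers. This paper asks how strongly the clusters must be shrunk before that partition becomes easy to find. For $N$ points in arbitrary dimension, we show that the critical factor is of order $1/\sqrt{k\ln N}$. Below a constant multiple of this value, the standard semidefinite relaxation always returns the optimal partition. At a larger constant multiple, we construct data on which the relaxation fails, for every fixed $k\ge3$ and for $k$ up to a small power of $N$. These two statements are unconditional. Under a published conjecture on finding a sparse vector in a random subspace, every polynomial-time algorithm fails at the same order. In particular, no constant factor is then sufficient, even for three clusters.

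## 1 Introduction

Suppose that a partition of a data set is made more pronounced. A user of cluster analysis may then hope for two things: that the clustering method still prefers this partition, and that the partition becomes easier to find. Kleinberg's consistency axiom [10] expresses the first hope, and $k$-means violates it. Kłopotek and Kłopotek [11] proposed a replacement that $k$-means does satisfy. This paper is about the second hope.

Let $Y$ be a data set of points $y_1,\dots,y_N\in\mathbb R^m$, and let $2\le k<N$. For a partition $\Gamma=\{C_1,\dots,C_k\}$ into nonempty clusters, we write $N_i$ for the size of $C_i$ and $\mu_i$ for its gravity center. The point $a$ belongs to the cluster $C_{i(a)}$ and has the deviation $e_a=y_a-\mu_{i(a)}$. We call $\Gamma$ *optimal* if it minimizes

$$Q(\Gamma)=\sum_{a=1}^N\|e_a\|^2 \tag{1}$$

among all partitions into $k$ clusters. Finding an optimal partition is NP-hard [1].

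A *centric transformation* with factor $0<\lambda\le1$ multiplies all deviations in one cluster by $\lambda$. The following property of $k$-means is proved in [11].

**Property 1 (centric consistency).** An optimal partition remains optimal after a centric transformation of any of its clusters.

We study the data sets produced in this way. Let $Y[t]$ denote the data set with points $\mu_{i(a)}+te_a$.

**Definition 1.** A partition $\Gamma$ with distinct centers is *$\lambda$-shrunk* in $Y$ if it is optimal in $Y[1/\lambda]$.

In other words, $Y$ arises from some data set by shrinking every cluster of an optimal partition by $\lambda$. By Property 1, this also covers the case where each cluster has its own factor, at most $\lambda$.

An algorithm receives only $Y$ and $k$. For $\lambda=1$ it faces the general $k$-means problem, and in the limit $\lambda=0$ its task is trivial. *Where in between does the problem become easy?* The question has a practical side, since centric transformations have been proposed as generators of test data with a known optimum [12].

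We obtain the following results.

- If $\lambda\le 1/\big(3\sqrt{k(1+\ln N)}\big)$, then semidefinite programming finds $\Gamma$ in polynomial time. No assumption is made on the dimension, the cluster sizes or the shapes (Section 4).
- We give a condition which guarantees that a partition is $\lambda$-shrunk. It requires no gaps between enclosing balls (Section 5).
- We reduce the planted sparse vector problem to finding a $\lambda$-shrunk partition with $\lambda=C/\sqrt{k\ln N}$, for $3\le k\le N^{\delta}$, where $C$ and $\delta$ are positive constants. If that problem is hard, as conjectured in [15], our first bound is optimal up to a constant factor in both $k$ and $N$ (Section 6).
- Without any conjecture, the semidefinite relaxation fails at $\lambda=C/\sqrt{k\ln N}$ (Section 7).

Section 2 reviews earlier work, Section 3 sets up a common tool, and Section 8 lists what remains open.

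## 2 Previous work

Centric consistency was introduced in [11] and developed in [12]. These papers establish which partitions are preserved by a transformation. They do not determine the cost of finding them. The paper [11] also gives conditions on the gaps between clusters that imply optimality.

Bilu and Linial [5] asked whether an optimum that survives perturbations is easy to find. For $k$-means, the answer is positive when the optimum survives *all* changes of the distances by a factor of at most 2 [2]. Hardness results are available for factors close to 1 [9]. Definition 1 requires survival under just one perturbation, and we shall see that no constant then plays the role of 2.

Ostrovsky et al. [16] obtain near-optimal solutions when $k$ clusters are much cheaper than $k-1$. Awasthi and Vijayaraghavan [4] study Gaussian mixtures whose points an adversary moves towards the means. Our data are arbitrary before shrinking.

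Closest to our positive result are the proximity conditions of Kumar and Kannan [13], Awasthi and Sheffet [3], and Li et al. [14]. Li et al. prove that the relaxation of Peng and Wei [17] is exact when the separation is large compared with the spectral norms of the clusters. Once Theorem 2 below has been used to bound these norms, exactness can also be read off from their Theorem 3.1. We give a short direct proof. What is new on this side is that mere optimality before shrinking supplies such a bound. Relations between subset sums and spectral norms also occur in robust estimation [18].

On the negative side, statistical query lower bounds are known for separated Gaussian mixtures [8]. The planted vector problem [7, 15] has been connected with clustering under an unknown covariance [6]. Those results concern hidden mixture labels. Here the hidden partition must be the exact optimum of (1), and it must stay optimal when its clusters are inflated by a factor of order $\sqrt{k\ln N}$. We know of no earlier lower bound under this promise.

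## 3 Comparing a partition with its rivals

We identify $Y$ with the matrix whose rows are the points. For a partition $\Pi$ let $Z_\Pi=\sum_{B\in\Pi}\mathbf 1_B\mathbf 1_B^\top/|B|$. Then $Q(\Pi)=\|Y\|_F^2-\langle YY^\top,Z_\Pi\rangle$. The relaxation of [17] maximizes $\langle YY^\top,Z\rangle$ over the set

$$\mathcal Z=\{Z=Z^\top:\ Z\succeq0,\ \ Z\ge0\text{ entrywise},\ \ Z\mathbf 1=\mathbf 1,\ \ \operatorname{tr}Z=k\},$$

which contains $Z_\Pi$ for every partition into $k$ clusters.

Fix $\Gamma$ with distinct centers. Put $P=Z_\Gamma$ and $E=(I-P)Y$, so that the rows of $E$ are the deviations. Let

$$D_{ij}=\|\mu_i-\mu_j\|,\qquad W=\min_{i\ne j}\frac{N_iN_j}{N_i+N_j}D_{ij}^2 .$$

Thus $W$ is the smallest increase of $Q$ caused by merging two clusters. For $Z\in\mathcal Z$ define

$$S(Z)=\frac12\sum_{a,b}Z_{ab}\|\mu_{i(a)}-\mu_{i(b)}\|^2,\qquad \Delta(Z)=\operatorname{tr}\big((I-P)Z\big).$$

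**Theorem 1.** *For all $Z\in\mathcal Z$ and $t\ge0$,*

$$\big\langle Y[t]Y[t]^\top,Z-P\big\rangle=-S(Z)+2t\sum_{a,b}Z_{ab}\langle e_a,\mu_{i(b)}-\mu_{i(a)}\rangle+t^2\langle EE^\top,Z\rangle. \tag{2}$$

*Moreover,*

$$\|Z-P\|_F^2\le2\Delta(Z)\qquad\text{and}\qquad W\Delta(Z)\le S(Z). \tag{3}$$

*Proof.* Write $Y[t]=U+tE$ with $U=PY$. Since $PE=0$, we have $\langle Y[t]Y[t]^\top,P\rangle=\|U\|_F^2$. The rows and columns of $Z$ sum to 1, so $\langle UU^\top,Z\rangle=\|U\|_F^2-S(Z)$. For the same reason,

$$\sum_{a,b}Z_{ab}\langle e_a,\mu_{i(a)}\rangle=\sum_a\langle e_a,\mu_{i(a)}\rangle=0.$$

Expanding the product gives (2).

The eigenvalues of $Z$ lie in $[0,1]$, so $\|Z\|_F^2\le k$. Hence $\|Z-P\|_F^2\le2k-2\langle P,Z\rangle=2\Delta(Z)$.

Finally, let $z_{ij}$ be the sum of the entries of $Z$ over $C_i\times C_j$. Then $\sum_jz_{ij}=N_i$, and therefore

$$\Delta(Z)=\sum_{i<j}z_{ij}\Big(\frac1{N_i}+\frac1{N_j}\Big),\qquad S(Z)=\sum_{i<j}z_{ij}D_{ij}^2 .$$

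The last claim follows from the definition of $W$. ∎

For $Z=Z_\Pi\ne P$, the left side of (2) is $Q(\Gamma)-Q(\Pi)$ computed in $Y[t]$. It is a convex quadratic in $t$, which is the observation behind the proof of Property 1 in [11]. By (3) it is negative at $t=0$. So a $\lambda$-shrunk partition is also $\lambda'$-shrunk for $\lambda\le\lambda'\le1$. If $\lambda<1$, it is the unique optimal partition of $Y$.

## 4 Strong shrinking makes $k$-means tractable

Let us first see what optimality before shrinking tells us about the deviations.

**Theorem 2.** *Let $\Gamma$ be $\lambda$-shrunk. Then*

1. *$\langle e_a,\mu_j-\mu_i\rangle\le\frac\lambda2D_{ij}^2$ for every $a\in C_i$ and every $j\neq i$;*
2. *$\big\|\sum_{a\in A}e_a\big\|^2\le\lambda^2W|A|$ for every subset $A$ of a single cluster.*

*Proof.* Passing to $Y[1/\lambda]$, we may assume $\lambda=1$. The first claim says that no point is strictly closer to another center than to its own. This holds in every optimal partition.

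For the second, let $A$ be a nonempty proper subset of $C_l$, as otherwise the sum vanishes. Put $p=|A|$, $q=N_l-p$ and $v=\sum_{a\in A}e_a$. It suffices to prove

$$N_l\|v\|^2\le Wpq. \tag{4}$$

Let the pair $i,j$ attain $W$.

Suppose $l\notin\{i,j\}$. Splitting $A$ off $C_l$ lowers $Q$ by $N_l\|v\|^2/(pq)$, and merging $C_i$ with $C_j$ raises it by $W$. Optimality gives (4).

Now suppose $l=i$. Let $T=C_i\cup C_j$ have size $N'$ and center $\mu$, and put $w=\mu_i-\mu$. Splitting $T$ into $B$ and $T\setminus B$ lowers its sum of squares by

$$\frac{N'}{|B|(N'-|B|)}\Big\|\sum_{a\in B}(y_a-\mu)\Big\|^2 .$$

For $B=C_i$ this equals $W$, so $N_i\|w\|^2=WN_j/N'$. By optimality it is at most $W$ for every other $B$. Taking $B=A$ and $B=C_i\setminus A$, we get

$$\|pw+v\|^2\le W\frac{p(N'-p)}{N'},\qquad \|qw-v\|^2\le W\frac{q(N'-q)}{N'} .$$

Multiply the first inequality by $q$ and the second by $p$, and add them. The mixed terms cancel, leaving

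$$pqN_i\|w\|^2+N_i\|v\|^2\le Wpq\,\frac{2N'-N_i}{N'} .$$

Substituting $N_i\|w\|^2=WN_j/N'$ gives (4). ∎

**Theorem 3.** *Let $\Gamma$ be $\lambda$-shrunk, with*

$$\lambda\le\frac1{3\sqrt{k(1+\ln N)}} .$$

*Then $P$ is the unique solution of the semidefinite relaxation. For rational data, $\Gamma$ can be found in polynomial time.*

*Proof.* Fix a unit vector $\xi$ and a cluster, and consider the numbers $\langle\xi,e_a\rangle$ over this cluster. By Theorem 2, the $r$ largest positive ones sum to at most $\lambda\sqrt{Wr}$. So the $r$-th largest is at most $\lambda\sqrt{W/r}$. The same holds for the absolute values of the negative ones. The sum of all their squares is therefore at most $2\lambda^2W(1+\ln N)$.

Summing over the clusters, we bound the spectral norm:

$$\|E\|^2\le2k\lambda^2W(1+\ln N)\le\tfrac29W .$$

Let $Z\in\mathcal Z$. The matrix $(I-P)Z(I-P)$ is positive semidefinite and has trace $\Delta(Z)$. Hence, by (3),

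$$\langle EE^\top,Z\rangle=\big\langle EE^\top,(I-P)Z(I-P)\big\rangle\le\|E\|^2\Delta(Z)\le\tfrac29S(Z).$$

By the first part of Theorem 2, the middle term of (2) at $t=1$ is at most $2\lambda S(Z)$. Since $k\ge2$ and $N\ge3$, we have $\lambda\le1/6$. Thus (2) and (3) yield

$$\langle YY^\top,P-Z\rangle\ge\tfrac13S(Z)\ge\tfrac W6\|Z-P\|_F^2 .$$

This proves uniqueness.

A feasible matrix whose value is within $W/(25N^2)$ of the optimum differs from $P$ by less than $1/(2N)$ in each entry. The entries of $P$ are either $0$ or at least $1/N$, so thresholding recovers $\Gamma$. For rational data, $\log(1/W)$ is bounded above by a polynomial in the input length. The set $\mathcal Z$ is bounded, and its relative interior contains an explicit combination of $I$ and $\mathbf 1\mathbf 1^\top$. The required accuracy is therefore reached in polynomial time. ∎

This proof seems wasteful in two places. It loses a factor $k$ by allowing all clusters to be spread along the same directions. It loses a factor $\ln N$ by allowing each cluster to be spread over many scales at once. Sections 6 and 7 show that both losses are real, and that they occur together.

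## 5 Optimality without gaps between enclosing balls

To build hard examples we must prove that a given partition is $\lambda$-shrunk. Gap conditions like those of [11] cannot serve, because they make the clusters visible from pairwise distances. We use a partial converse of Theorem 2 instead.

For a nonempty set $A$ of points, let

$$V(A)=\min_c\sum_{a\in A}\|\mu_{i(a)}-c\|^2=\frac1{|A|}\sum_{i<j}|A\cap C_i|\,|A\cap C_j|\,D_{ij}^2,$$

and let $V(\emptyset)=0$. The second expression shows that

$$V(A)\ge\tfrac12\Big(\min_{i\ne j}D_{ij}^2\Big)\Big(|A|-\max_i|A\cap C_i|\Big). \tag{5}$$

**Theorem 4.** *Let $\Gamma$ have distinct centers, and let $0<\lambda\le1$. Suppose that*

- *(a) $\langle e_a,\mu_j-\mu_i\rangle\le\frac\lambda8D_{ij}^2$ for every $a\in C_i$ and every $j\neq i$;*
- *(b) $\big\|\sum_{a\in A}e_a\big\|^2\le\frac{\lambda^2}{16}|A|\big(W+V(A)\big)$ for every set $A$ of points.*

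*Then $\Gamma$ is $\lambda$-shrunk.*

*Proof.* We apply (2) with $t=1/\lambda$ and $Z=Z_\Pi$, where $\Pi$ is any partition into $k$ clusters. Write $S=S(Z)$ and $\Delta=\Delta(Z)$. Then

$$S=\sum_{B\in\Pi}V(B),\qquad \Delta=\sum_{B\in\Pi}\frac{\|(I-P)\mathbf 1_B\|^2}{|B|}.$$

By (a), the middle term of (2) is at most $S/2$.

Fix $B\in\Pi$ and put $b_i=|B\cap C_i|$. Let $A_+$ be the union of the sets $B\cap C_i$ with $b_i\le N_i/2$. Let $A_-$ be the union of the sets $C_i\setminus B$ with $b_i>N_i/2$. The deviations in each cluster sum to zero, so

$$\sum_{a\in B}e_a=\sum_{a\in A_+}e_a-\sum_{a\in A_-}e_a .$$

Each of $A_\pm$ has at most $b_i$ points in $C_i$, so $V(A_\pm)\le V(B)$. Their total size $r_B=\sum_i\min(b_i,N_i-b_i)$ satisfies

$$r_B\le|B|,\qquad r_B\le2\sum_i\frac{b_i(N_i-b_i)}{N_i}=2\|(I-P)\mathbf 1_B\|^2 .$$

Condition (b) gives $\|\sum_{a\in B}e_a\|^2\le\frac{\lambda^2}8r_B(W+V(B))$. Dividing by $|B|$ and summing over $B$, we obtain

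$$\langle EE^\top,Z\rangle\le\frac{\lambda^2}8(2W\Delta+S)\le\frac{3\lambda^2}8S .$$

The right side of (2) is thus at most $-S+S/2+3S/8\le0$. ∎

## 6 Moderate shrinking leaves $k$-means hard

### 6.1 The planted sparse vector problem

**Definition 2.** Fix $\alpha,\beta\in(0,1)$, and put

$$d=\lceil n^{1-\alpha}\rceil,\qquad\rho=n^{-\beta},\qquad\theta=(2\rho)^{-1/2}.$$

Draw a uniformly random unit vector $u\in\mathbb R^d$. Given $u$, draw $n$ independent samples

$$g_r=\theta\varepsilon_ru+h_r,\qquad h_r\sim\mathcal N\big(0,\,I-\tfrac12uu^\top\big).$$

Here $\varepsilon_r$ is independent of $h_r$. It equals each of $+1$ and $-1$ with probability $\rho/2$, and is $0$ otherwise. The *planted sparse vector problem* is to estimate $\pm u$ from the samples.

The samples have mean zero and identity covariance, so second moments say nothing about $u$.

**Hypothesis 1.** For some $\alpha,\beta\in(0,1)$, no randomized polynomial-time algorithm outputs a unit vector $\hat u$ with $|\langle\hat u,u\rangle|\to1$ in probability.

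This is Model 1.8 of Mao and Wein [15], with a noisy Bernoulli–Rademacher planted vector. They give an algorithm for $d\rho\ll\sqrt n$. For $d\rho\gg\sqrt n$ they prove low-degree lower bounds for the Bernoulli–Gaussian version and conjecture hardness. In their Section 2 they extend the conjecture to Bernoulli–Rademacher entries with Gaussian noise of small constant variance. Some noise is needed to exclude lattice methods [19].

An algorithm can always add further noise itself, so their conjecture implies Hypothesis 1 for every pair with $\alpha+\beta<1/2$. We need only one pair. The hypothesis is unproved, and we use it only in Theorem 6.

### 6.2 The reduction

**Theorem 5.** *For all $\alpha,\beta\in(0,1)$ there are $C,\delta>0$ with the following property. For every $3\le k\le n^\delta$, the samples can be turned in polynomial time into a data set $Y$ of $N=\Theta(n/\ln n)$ points such that, with probability $1-o(1)$:*

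1. *$Y$ has a $\lambda$-shrunk partition $\Gamma$ into $k$ clusters, with $\lambda=C/\sqrt{k\ln N}$;*
2. *the center of the smallest cluster of $\Gamma$ yields a unit vector $\hat u$ with $|\langle\hat u,u\rangle|=1-o(1)$.*

The idea is to add up the samples in blocks of sizes $1,2,4,\dots$. This spreads the Gaussian part over about $\ln n$ scales, while the rare displacement $\theta u$ keeps the same length on every scale. We also attach artificial labels, which divide the Gaussian part among $k-2$ clusters. Splitting one of these clusters then gains only $O(n/(k\ln n))$. The displaced points, collected from all scales and all labels, gain an amount of order $n$.

*Proof.* Throughout, $n$ is large and all estimates are uniform in $k$. Each probabilistic claim holds with probability $1-o(1)$.

**Construction.** Put

$$\delta=\frac{\min(\alpha,\beta,1-\beta)}{100},\qquad K=k-2,\qquad L=\lfloor\delta\log_2n\rfloor,\qquad R=\lceil n^{2\delta}\rceil .$$

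Let $M$ be the largest multiple of $2^L$ not exceeding $n/(KL)$. We shall repeatedly use

$$M\ge n^{1-2\delta},\qquad d\le2n^{1-100\delta},\qquad n^{100\delta}\le\rho n\le n^{1-100\delta},\qquad \tfrac12n^{100\delta}\le\theta^2\le n^{1-100\delta}.$$

For every *label* $z\in\{1,\dots,K\}$ and every *level* $\ell\in\{0,\dots,L-1\}$, take $M$ fresh samples. Cut them into $q_\ell=M/2^\ell$ blocks of size $2^\ell\le n^\delta$. A block $a$ with label $z$ gives the point

$$y_a=\Big(\sum_{r\in a}g_r,\ Rf_z\Big)\in\mathbb R^d\times\mathbb R^K,$$

where $f_1,\dots,f_K$ is the standard basis. This uses $(1-o(1))n$ samples and produces $N=(2+o(1))n/L$ points.

Let $\sigma_a=\sum_{r\in a}\varepsilon_r$. The hidden partition $\Gamma$ consists of the clusters

$$C_+=\{a:\sigma_a>0\},\qquad C_-=\{a:\sigma_a<0\},\qquad C_z=\{a:\sigma_a=0,\ a\text{ has label }z\}.$$

Define the nominal centers $c_\pm=(\pm\theta u,0)$ and $c_z=(0,Rf_z)$. Then

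$$y_a=c_{i(a)}+G_a+F_a,\qquad G_a=\Big(\sum_{r\in a}h_r,\ 0\Big).$$

Here $F_a=0$ for $a\in C_z$, while $F_a=(\theta(\sigma_a\mp1)u,\,Rf_z)$ for a block $a\in C_\pm$ with label $z$. Let $G$ and $F$ be the matrices with these rows.

Given $u$ and all $\varepsilon_r$, the partition and $F$ are fixed. The vectors $G_a$ are then independent centered Gaussians, with covariance at most $2^\ell I$ on level $\ell$.

We shall verify the conditions of Theorem 4 for

$$\lambda_0^2=\frac{2\cdot10^5}{KL}.$$

Note that $n^{-\delta}\le\lambda_0<1$.

**Step 1: sizes and centers.** Let $\kappa_a$ count the nonzero $\varepsilon_r$ in block $a$. The expectation of $\sum_a\kappa_a(\kappa_a-1)$ is at most $n^{1+\delta}\rho^2$. By Markov's inequality,

$$\sum_a\kappa_a(\kappa_a-1)\le n^{1+2\delta}\rho^2=o(\rho n).$$

Each sign occurs $(1+o(1))\rho n/2$ times among the used samples. By the last bound, almost all of these samples are the only nonzero ones in their blocks. Also, each label has $M$ blocks on level 0, and $\rho n=o(M)$. Therefore

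$$N_\pm=(1+o(1))\rho n/2,\qquad N_z\ge M/2 .$$

For $a\in C_\pm$ we have $(|\sigma_a|-1)^2\le\kappa_a(\kappa_a-1)$. Hence

$$\|F\|_F^2\le\theta^2n^{1+2\delta}\rho^2+R^2(N_++N_-)\le n^{1-90\delta}.$$

The conditional expectation of $\|PG\|_F^2$ is at most $kn^\delta d$, so also $\|PG\|_F^2\le n^{1-90\delta}$. Since $E=(I-P)(G+F)$, it follows that

$$\|E-G\|_F^2\le M,\qquad \sum_iN_i\|\mu_i-c_i\|^2=\|P(G+F)\|_F^2\le4n^{1-90\delta}. \tag{6}$$

In particular,

$$\|\mu_z-c_z\|\le3n^{-44\delta},\qquad\|\mu_\pm-c_\pm\|\le6\theta n^{-45\delta}. \tag{7}$$

Up to factors $1+o(1)$, the center distances and the merging costs are as follows.

| pair of clusters | distance | merging cost |
|---|---|---|
| $C_z,\ C_{z'}$ | $\sqrt2R$ | at least $MR^2/2\ge n$ |
| $C_z,\ C_\pm$ | $\theta$ | $n/4$ |
| $C_+,\ C_-$ | $2\theta$ | $n/2$ |

Consequently, for all $i\ne j$,

$$W\ge n/5,\qquad D_{ij}\ge R,\qquad\|\mu_i-c_i\|\le n^{-40\delta}D_{ij}. \tag{8}$$

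**Step 2: sums of the Gaussian parts.** Consider a family of $q$ blocks, each of size at most $s$, and a subset $A$ of $p\geq1$ of them. By Gaussian concentration, $\|\sum_{a\in A}G_a\|$ exceeds $\sqrt{sp}\,(\sqrt d+x)$ with probability at most $e^{-x^2/2}$. There are at most $(eq/p)^p$ such subsets. Take $x^2=2p\ln(eq/p)+6\ln n$. Since $6\ln n\le d$, a union bound gives

$$\Big\|\sum_{a\in A}G_a\Big\|\le\sqrt{sp}\,\Big(2\sqrt d+\sqrt{2p\ln(eq/p)}\Big). \tag{9}$$

This holds simultaneously for all subsets of $KL+1$ families: the family of all blocks, and the families with a fixed label and level.

For the family of all blocks, (9) shows that every set $A$ of size $p$ satisfies

$$\Big\|\sum_{a\in A}G_a\Big\|^2\le p\,\big(M+8n^\delta p\ln n\big). \tag{10}$$

Now let all $p$ blocks of $A$ have the same label. Let $p_\ell\le\min(p,q_\ell)$ of them lie on level $\ell$. We apply (9) level by level, using $2^\ell=M/q_\ell$ and the inequality $\ln(ex)\le2\sqrt x$ for $x\ge1$. This gives

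$$\Big\|\sum_{a\in A}G_a\Big\|\le2\sqrt{pd}\sum_\ell2^{\ell/2}+2\sqrt M\sum_\ell p_\ell^{3/4}q_\ell^{-1/4}.$$

The first term is at most $5\sqrt{pdn^\delta}\le\sqrt{Mp}$.

In the second sum, the numbers $q_\ell$ form a geometric sequence with ratio $1/2$. The levels with $q_\ell\le p$ contribute at most $\sum\sqrt{q_\ell}\le\sqrt p/(1-2^{-1/2})$. The other levels contribute at most $p^{3/4}\sum q_\ell^{-1/4}\le\sqrt p/(1-2^{-1/4})$. Together these are below $10\sqrt p$. Hence, for every set with a single label,

$$\Big\|\sum_{a\in A}G_a\Big\|\le21\sqrt{Mp}. \tag{11}$$

The point of (11) is that it does not grow with the number of levels.

**Step 3: condition (b).** Let $A$ be any set of $p$ points. Let $A'$ be its largest intersection with a cluster, and put $A''=A\setminus A'$.

If $A'$ lies in some $C_z$, then (11) applies to it. If it lies in $C_\pm$, then $|A'|\le\rho n$, and (10) bounds the squared norm of its sum by $2Mp$. In both cases

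$$\Big\|\sum_{a\in A'}G_a\Big\|^2\le441Mp.$$

By (5) and (8), $|A''|\le2n^{-4\delta}V(A)$. So (10) gives

$$\Big\|\sum_{a\in A''}G_a\Big\|^2\le p\,\big(M+16n^{-3\delta}(\ln n)V(A)\big).$$

By (6) and the Cauchy–Schwarz inequality, $\|\sum_{a\in A}(e_a-G_a)\|^2\le Mp$. Combining the three parts, we obtain

$$\Big\|\sum_{a\in A}e_a\Big\|^2\le p\,\big(1329M+48n^{-3\delta}(\ln n)V(A)\big).$$

Since $W\ge n/5\ge KLM/5$, we have $\lambda_0^2W/16\ge2500M$. Also $48n^{-3\delta}\ln n=o(\lambda_0^2)$. This proves (b).

**Step 4: condition (a).** Let $a\in C_i$ and $j\ne i$, and put $w=\mu_j-\mu_i$. We bound separately the inner products of $w$ with the three terms of

$$e_a=G_a+F_a-(\mu_i-c_i).$$

By (8), the last term contributes at most $n^{-40\delta}D_{ij}^2$.

The term $F_a$ vanishes unless $i=\pm$. By symmetry let $i=+$. Then $\sigma_a-1\ge0$, while (7) gives $\langle(u,0),w\rangle\le-\theta+o(\theta)<0$. Only the label coordinates can thus contribute positively. As $D_{ij}\ge\theta/2$, we get

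$$\langle F_a,w\rangle\le RD_{ij}\le n^{-40\delta}D_{ij}^2 .$$

For the Gaussian term, write $w=w'-G_a/N_i$. Given $u$ and the $\varepsilon_r$, the vector $w'$ is independent of $G_a$. A Gaussian tail bound, with a union bound over at most $n^2$ pairs $(a,j)$, gives

$$\langle G_a,w\rangle\le\langle G_a,w'\rangle\le3\sqrt{n^\delta\ln n}\;\|w'\| .$$

By (10), $\|G_a\|\le\sqrt n$. So $\|G_a\|/N_i$ is at most 1 if $i$ is a label, and is $O(\theta^2/\sqrt n)=o(\theta)$ if $i=\pm$. In either case $\|w'\|\le2D_{ij}$. Using $D_{ij}\ge n^{2\delta}$, we conclude that

$$\langle G_a,w\rangle\le6n^{-3\delta/2}\sqrt{\ln n}\;D_{ij}^2 .$$

All three contributions are $o(\lambda_0)D_{ij}^2$, which proves (a).

**Step 5: conclusion.** By Theorem 4, $\Gamma$ is $\lambda_0$-shrunk. Since $K\ge k/3$ and $L\ge\delta\ln N$, we have $\lambda_0\le C/\sqrt{k\ln N}<1$ with $C=\sqrt{6\cdot10^5/\delta}$. The remark after Theorem 1 now gives the first claim.

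The smallest cluster is $C_+$ or $C_-$. By (7), the first $d$ coordinates of its center, once normalized, form a vector $\pm u+o(1)$. This is the second claim.

Conditions (a) and (b) were verified with a constant factor to spare. They therefore survive rounding all coordinates to multiples of $n^{-10}$, so the data may be taken rational. ∎

**Theorem 6.** *Assume Hypothesis 1. There are constants $C,\delta>0$ such that, for each fixed $k\ge3$, no randomized polynomial-time algorithm finds the optimal partition of every data set in which that partition is $\lambda$-shrunk with*

$$\lambda=\frac C{\sqrt{k\ln N}}<1 .$$

*The same holds for data sets with $N^{\gamma}\le k\le N^{\gamma'}$, whenever $0<\gamma<\gamma'\le\delta$.*

*Proof.* Suppose such an algorithm exists. By repeating it and keeping the partition with the smallest $Q$, we may assume that it succeeds with probability $1-o(1)$.

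Apply it to the data of Theorem 5, with $k$ fixed or with $k=\lceil n^\gamma\rceil$. Since $\lambda<1$, the optimal partition is unique and equals $\Gamma$. Its smallest cluster reveals $\pm u$, contrary to Hypothesis 1. ∎

## 7 The semidefinite relaxation versus the global minimum

For the algorithm of Section 4, the lower bound needs no hypothesis.

**Theorem 7.** *There is an absolute constant $C$ with the following property. For all large $n$ and all $3\le k\le n^{1/500}$, some data set of $N=\Theta(n/\ln n)$ points has a $\lambda$-shrunk partition with $\lambda=C/\sqrt{k\ln N}$, and yet no matrix $Z_\Pi$ solves its semidefinite relaxation.*

*Proof.* Take the data of Theorem 5 with $\alpha=\beta=1/5$, so that $\delta=1/500$. Let $Y'$ consist of the first $d$ columns of $Y$, with rows $y'_a$ and mean row $\bar y$. Let $X$ be the matrix with rows $y'_a-\bar y$. We claim that, with probability $1-o(1)$,

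$$\|X\|_F^2=(1+o(1))nd,\qquad (XX^\top)_{ab}\ge-\sqrt n\quad\text{for all }a,b. \tag{12}$$

First, $\mathbb E\|\bar y\|^2\le nd/N^2=o(1)$, so we may assume $\|\bar y\|\le1$. The quantity $\|G\|_F^2$ has mean $(1-o(1))nd$ and variance at most $2dn^{1+\delta}$. Also $\sum_a\theta^2\sigma_a^2=O(n^{1+2\delta})$. These facts give the first part of (12).

Next, we regard $G_a$ as a vector in $\mathbb R^d$, so that $y'_a=\theta\sigma_au+G_a$. We have $|\theta\sigma_a|\le n^{0.11}$, and (9) gives $\|y'_a\|\le n^{0.41}$. Gaussian tail bounds give $|\langle u,G_a\rangle|\le n^{0.01}$, and $|\langle G_a,y'_b\rangle|\le n^{0.42}$ for all $a\ne b$. Hence $|\langle y'_a,y'_b\rangle|\le2n^{0.42}$ for $a\ne b$. Centering changes these products by at most $3n^{0.41}$, and the diagonal entries are nonnegative. This proves (12).

Let $P_0$ be the matrix of the partition of all points by their $K$ labels. Put $\eta=4\sqrt n/d$ and $\tau=2+\eta(K-1)\in[2,3]$, and define

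$$Z=(1-\eta)P_0+\frac\eta N\mathbf 1\mathbf 1^\top+\tau\,\frac{XX^\top}{\|X\|_F^2}.$$

This matrix is positive semidefinite and has trace $k$. It satisfies $Z\mathbf 1=\mathbf 1$, because $X^\top\mathbf 1=0$. By (12) and $N\le n$, its entries are nonnegative. So $Z\in\mathcal Z$.

The label coordinates give $\langle YY^\top,P_0\rangle\ge NR^2$. Since $X$ has $d$ columns,

$$\langle YY^\top,XX^\top\rangle\ge\|Y'^\top X\|_F^2=\|X^\top X\|_F^2\ge\|X\|_F^4/d .$$

As $\eta R^2=o(1)$, it follows that

$$\langle YY^\top,Z\rangle\ge NR^2+(2-o(1))n .$$

On the other hand, (6) gives $\|PY'\|_F\le\theta\sqrt{N_++N_-}+o(\sqrt n)$. Therefore

$$\langle YY^\top,P\rangle\le NR^2+\|PY'\|_F^2\le NR^2+\big(\tfrac12+o(1)\big)n .$$

Thus $Z$ has a larger value than $P$. Since $\Gamma$ is optimal, $Z$ has a larger value than every $Z_\Pi$. ∎

## 8 Conclusions and future work

Centric consistency guarantees that shrinking preserves the $k$-means optimum. We have determined, up to a constant factor, when shrinking also exposes that optimum. A factor of order $1/\sqrt{k\ln N}$ always suffices. For $3\le k\le N^{\delta}$, this order cannot be improved for the semidefinite relaxation. Under Hypothesis 1, it cannot be improved for any polynomial-time algorithm.

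Under the same hypothesis, test data generated by a fixed centric factor can remain hard, however small that factor is. This separates centric stability from stability under all perturbations, where the factor 2 already suffices.

Several questions are left open.

- Our lower bounds need $k\ge3$, because the planted displacement has two signs. We have not determined the threshold for $k=2$.
- The hard data sets contain two small clusters and have high dimension. Clusters of equal size, or a fixed dimension, may allow a milder factor.
- Theorem 6 rests on an average-case conjecture. We do not know whether the problem is NP-hard for every fixed $\lambda>0$.
- The constants in Theorems 3 and 5 are far apart, and we have not tried to optimize them.
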